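# Exponential Growth of the Mean Delay along a Chain of Processor-Sharing Queues with Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson flow of requests crosses $n$ identical Processor-Sharing (PS) servers in series, each with load $\rho<1$. At every server, a request creates an independent batch of exponential jobs and moves on when the last of them is completed. We ask how the stationary mean end-to-end delay $\mathbb E D_n$ depends on $n$. For any batch size with a finite exponential moment, we give explicit constants $\Lambda^-\le\Lambda^+\le\Lambda^-+1$ such that all limit points of $(\mathbb E D_n)^{1/n}$ lie in $[\Lambda^-,\Lambda^+]$. For geometric batches and a fixed load, both constants tend to $1/(1-\rho)$ as the mean batch size increases. At any positive load, large enough geometric batches therefore make the mean delay exponential in $n$. It is linear in $n$ if batches are served in order of arrival.

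## I. Introduction

A virtualized network service is commonly built as a chain of functions. Each function splits a request into jobs that run in parallel, and forwards the request once they are all done. Guillemin, Quintuna Rodriguez and Simonian [1] model one such function by the $M^{[X]}/M/1$-PS queue. They bound the sojourn time of a batch by the residual busy period following its arrival, and approximate it by placing the jobs of the batch at random among the departures of that period.

This picture has a consequence for the next function in the chain. A large batch is likely to hold one of the last departure ranks, so the requests of a busy period tend to leave together near its end. The next server receives a burst, which starts a longer busy period, which releases a larger burst. Does this effect die out along the chain, or does it accumulate?

For one server, the mean job sojourn time goes back to Kleinrock, Muntz and Rodemich [2]. For geometric batches, the Laplace transform of the batch sojourn time is derived in [3], and its tail is found in [4] to be of the same order as that of a single job. Roberts and Rossi [5] observe by simulation that sharing among batches performs better than sharing among jobs. We know of no study of the delay of such queues in series.

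In related tandem models, delays grow slowly. They are linear in $n$ for product-form networks [6] and for independent fork-join stages with FIFO servers [7]. They are of order $n\log n$ for light-tailed packet traffic without independence between nodes [8], and polynomial for heavy-tailed traffic [9]. Exponential delays are known in networks with adversarial packet injection [10].

In this paper, arrivals are Poisson, job sizes are exponential, and batch sizes have an exponential moment and are independent across servers. We prove that

$$\Lambda^-\le\liminf_{n\to\infty}(\mathbb E D_n)^{1/n}\le\limsup_{n\to\infty}(\mathbb E D_n)^{1/n}\le\Lambda^+,$$

where $\Lambda^\pm$, defined in (4), depend on the load and on the law of the *second largest* job of a batch. With geometric batches of mean 100 and load $1/2$, for instance, $\Lambda^-\approx1.34$ and $\Lambda^+\approx1.58$.

The main difficulty is the lower bound. A burst is amplified when the traffic behind it is smooth, but the traffic deep in the chain has no known description, and a periodic train of equal bursts need not be amplified at all. We show that slow growth of the delay would make this traffic nearly a finite-range function of the Poisson input. A Ramsey-type theorem of Alon and Feldheim [11] then produces smooth stretches with a probability that does not depend on the scale.

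Section II sets up the model and Section III proves the upper bound. Section IV follows residual busy periods along the chain, and Section V deduces the lower bound. Section VI treats geometric batches, and Section VII concludes.

## II. The chain of PS queues

### A. Model and stationary regime

Requests enter stage 1 according to a Poisson process on $\mathbb R$ with rate $\lambda>0$. Each request carries one batch for every stage $k\ge1$, and all batches are i.i.d. A batch consists of $B\ge1$ jobs with independent exponential sizes of mean 1. Each stage shares a unit capacity equally among its jobs, and a request enters stage $k+1$ when its last job at stage $k$ is completed. We assume throughout that

$$\mathbb E e^{\theta B}<\infty\ \text{ for some }\theta>0,\qquad \rho=\lambda\beta<1,\quad\text{where }\beta=\mathbb E B,$$

and we set $\gamma=1-\rho$. In [1], $\lambda$ and $\rho$ are denoted by $\varrho$ and $\varrho^*$.

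The stationary regime is built stage by stage. The arrivals at stage $k$ are stationary and ergodic with rate $\lambda$, and independent of the batches of that stage. Loynes' construction [12] gives finite busy periods, hence stationary ergodic departures with the same rate. The state at time $t$ depends only on the requests that entered the chain by time $t$. Paths are taken right-continuous.

Call *mass* a number of requests multiplied by $\beta$. We write:

- $Z_k(t)$ and $V_k(t)$ for the number of jobs and the workload at stage $k$;
- $X_k(t)$ for the mass at stage $k$, and $Q_k=X_1+\dots+X_k$, with $Q_0=0$;
- $A_k(s,t]$ for the mass leaving stage $k$ during $(s,t]$, and $A_0(s,t]$ for the mass entering the chain.

Conservation of mass reads

$$A_k(s,t]=A_0(s,t]+Q_k(s)-Q_k(t).\tag{1}$$

In particular, $Q_k(t)\le Q_k(s)+A_0(s,t]$. If $D_n$ is the time a typical request spends in stages $1,\dots,n$, Little's law gives

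$$\mathbb E Q_n(0)=\rho\,\mathbb E D_n.\tag{2}$$

### B. Two amplification factors

Let $F(u)$ and $\phi(u)$ be the probabilities that a batch has at least one and at least two jobs larger than $u$, respectively. Both functions are nonincreasing and integrable. Write $e_\alpha(u)=e^{-\alpha u}$, and let $*$ denote convolution on $[0,\infty)$.

By lack of memory, the largest job equals the second largest (taken as zero if $B=1$) plus an independent exponential variable. Hence

$$F(u+a)\ge e^{-a}F(u),\qquad F=e_1+\phi*e_1.\tag{3}$$

Define

$$\Psi(u)=\int_0^u\phi(u-v)e^{-\gamma v}dv,\qquad \Lambda^-=\sup_{u\ge0}\Psi(u),\qquad \Lambda^+=\sup_{u\ge0}\big[\Psi(u)+e^{-\gamma u}\big].\tag{4}$$

Since $0\le\phi\le1$, we have $\max(1,\Lambda^-)\le\Lambda^+\le\min(\Lambda^-+1,1/\gamma)$. The identity $e_1+\rho\,e_1*e_\gamma=e_\gamma$ and (3) give

$$F+\rho\,F*e_\gamma=e_\gamma+\Psi.\tag{5}$$

Informally, suppose that a unit burst enters a stage and is followed by a steady flow. When the burst has attained service $u$ per job, the workload is $e^{-\gamma u}$ and the mass is given by (5). The difference $\Psi(u)$ is a burst in store for the next stage.

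### C. Regular sequences of batches

At a given stage we use the classical virtual time $U$, defined by $dU=\mathbf 1_{Z>0}\,dt/Z$ (see [13]). For a batch $\mathbf S=(S_1,\dots,S_B)$ and $a\ge0$, put

$$f_1(\mathbf S,a)=\sum_j\mathbf 1_{S_j>a},\qquad f_2(\mathbf S,a)=\sum_j(S_j-a)^+,\qquad f_3(\mathbf S,a)=\beta\,\mathbf 1_{\max_jS_j>a}.$$

Their means are $\bar f_1(a)=\bar f_2(a)=\beta e^{-a}$ and $\bar f_3(a)=\beta F(a)$. A batch that arrived at time $t_i\le t$ contributes $f_1,f_2,f_3$ to $Z(t),V(t),X(t)$, with $a=U(t)-U(t_i)$. These values of $a$ are monotone in the order of arrival.

Fix $\varepsilon\in(0,1/2)$. A finite or infinite sequence of batches $\mathbf S_1,\mathbf S_2,\dots$ is *$y$-regular* if

$$\Big|\sum_{l=i}^j\big(f(\mathbf S_l,a_l)-\bar f(a_l)\big)\Big|\le\varepsilon\max(j,y)\tag{6}$$

for each $f\in\{f_1,f_2,f_3\}$, all $i\le j$ and all monotone sequences $a_i,\dots,a_j\ge0$. The Poisson input is $y$-regular if $|A_0(0,t]-\rho t|\le\varepsilon\max(t,y)$ for all $t\ge0$.

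**Lemma 1. There is a constant $C_\varepsilon$ such that an i.i.d. sequence of batches, or the Poisson input, fails to be $y$-regular with probability at most $C_\varepsilon e^{-y/C_\varepsilon}$.**

The proof is given in the Appendix. The lemma also applies to single exponential jobs, by taking $B\equiv1$.

Below, $C$ and the constants implicit in $O(\cdot)$ may change from line to line. They never depend on the stage or on $n$. They do not depend on $\varepsilon$ until it is fixed at the end of Section IV.

## III. An upper bound for the delay

**Proposition 1. For every $R>\Lambda^+$, we have $\sup_nR^{-n}\,\mathbb E D_n<\infty$.**

*Proof.* Fix a stage $k$ and drop its index from $Z,V,X$. Let $Y\ge1$ be the least integer $y$ such that the Poisson input and the batches arriving at stage $k$, both read backwards from time 0, are $y$-regular. By Lemma 1, each moment of $Y$ is bounded uniformly in $k$.

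Suppose that the stage is busy at time 0. Let $g$ be the start of the busy period and $\nu$ the number of arrivals at the stage during $[g,0]$. Set

$$M=Q_{k-1}(g-),\qquad\delta=\varepsilon\max(\nu,|g|,Y).$$

For $t\in[g,0]$, regularity and (1) give $Z(t)=V(t)+O(\delta)$ and

$$V(t)=A_{k-1}[g,t]-(t-g)+O(\delta)=M-Q_{k-1}(t)-\gamma(t-g)+O(\delta).$$

Therefore

$$Z(t)+Q_{k-1}(t)\le\zeta(t):=M+C\delta-\gamma(t-g).\tag{7}$$

It follows that $\gamma|g|\le M+C\delta$. Also $\nu\le M+|g|+\delta$ by (1). For small $\varepsilon$, we deduce

$$|g|\le C(M+Y),\qquad\delta\le C\varepsilon(M+Y).\tag{8}$$

Let $t_i$ be the arrival times in $[g,0]$. By (3),

$$F(U(0)-U(t_i))=e^{-(U(0)-U(t_i))}+\int_{t_i}^0\phi(U(0)-U(t))\,e^{-(U(t)-U(t_i))}\,dU(t).$$

Multiply by $\beta$, sum over $i$, and apply (6) to $f_3$ and $f_1$. Since $Z\,dU=dt$ and $\phi$ is integrable,

$$X(0)=Z(0)+\int_g^0\phi(U(0)-U(t))\,dt+O(\delta).$$

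Put $v(t)=\int_g^tds/\zeta(s)$ and $u=v(0)$, so that $\zeta(t)=\zeta(g)e^{-\gamma v(t)}$. By (7), $U(0)-U(t)\ge u-v(t)$. As $\phi$ is nonincreasing, the last integral is at most $\zeta(g)\Psi(u)$. Using (7) at $t=0$, we get

$$Q_k(0)\le\zeta(g)\big[e^{-\gamma u}+\Psi(u)\big]+O(\delta)\le\Lambda^+M+C\varepsilon(M+Y).\tag{9}$$

If the stage is idle at time 0, the final bound in (9) holds with $g=0$ and $M=Q_{k-1}(0)$.

It remains to compare $M$ with the value of $Q_{k-1}$ at a fixed time. Suppose that $M>Y$ and $z<M\le2z$. Let $t$ be the last point of $\varepsilon z\mathbb Z$ strictly before $g$. By (8), $|t|\le Cz$, so there are at most $C/\varepsilon$ possible values of $t$. Regularity gives $A_0(t,g]\le C\varepsilon z$, hence $Q_{k-1}(t)>(1-C\varepsilon)z$. By stationarity,

$$\mathbb P(M>Y,\ z<M\le2z)\le\frac C\varepsilon\,\mathbb P\big(Q_{k-1}(0)>(1-C\varepsilon)z\big).$$

Integrate against $pz^{p-1}dz$, with $p\ge1$. The left side becomes $(1-2^{-p})\,\mathbb E(M^p\mathbf 1_{M>Y})$. Together with (9), this yields

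$$\|Q_k(0)\|_p\le(C/\varepsilon)^{1/p}(\Lambda^++C\varepsilon)\,\|Q_{k-1}(0)\|_p+C\|Y\|_p.$$

Choose $\varepsilon$ small and then $p$ large, so that the coefficient of $\|Q_{k-1}(0)\|_p$ is less than $R$. Since $R>1$, iteration and (2) complete the proof. ∎

## IV. Residual busy periods along the chain

In this section and the next, we assume $\Lambda^->1$ and fix $r\in(1,\Lambda^-)$. Choose $\sigma>1$ and $u>0$ such that

$$1<r_-:=r\sigma^{-2},\qquad r_+:=r\sigma^2<\Psi(u)=:1+\kappa.$$

Constants may depend on these choices. A positive sequence $\mathbf y=(y_k)_{k\ge1}$ is *admissible* if $r_-\le y_{k+1}/y_k\le r_+$ for all $k$.

### A. Coupling of two chains

Consider a second stationary chain, whose variables carry a prime. It receives the same requests, with the same batches, after time 0, and an independent input before time 0. It is thus independent of the input of the first chain up to time 0.

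Let $\tau_0=0$, and let $\tau_k$ be the first time $t\ge\tau_{k-1}$ at which stage $k$ is empty in both chains. By induction, $\tau_k$ is finite and stages $1,\dots,k$ of the two chains coincide from $\tau_k$ on. Indeed, stage $k$ has the same input in both chains after $\tau_{k-1}$, so the larger workload remains the larger until it vanishes. Thus

$$d_k=\tau_k-\tau_{k-1}$$

is the residual busy period of stage $k$ in the more loaded chain. In the first chain, let $w_k$ be the part of $V_k(\tau_{k-1})$ due to requests that reached stage $k$ after time 0.

Fix $n$ and an admissible $\mathbf y$. We use three events.

- $\mathcal E_k(y)$ is the event that $Q_k(t)>\varepsilon\max(t,y)$ for some $t\ge0$.
- $\mathcal G(\mathbf y)$ is the event that $Q'_k(t)\le\varepsilon\max(t,y_k)$ for all $t\ge0$ and $k\le n$. It says that the traffic in the second chain is smooth.
- $\mathcal R(\mathbf y)$ is the event that the Poisson input is $y_1$-regular and that, in both chains and for every $k\le n+1$, two sequences are $y_k$-regular: the batches reaching stage $k$ after time 0, and the residual jobs present there at time 0, seen as single jobs.

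Let $\mathcal H$ be the history, up to time 0, of the numbers of unfinished jobs of each request in the first chain. Given $\mathcal H$, residual job sizes are i.i.d. exponential and the batches not yet started are i.i.d. Their order of arrival at a stage is determined by the preceding stages. Since the second chain is independent of $\mathcal H$, Lemma 1 and the geometric growth of $\mathbf y$ give

$$\mathbb P(\mathcal R(\mathbf y)^c\mid\mathcal H)\le C_\varepsilon e^{-y_1/C_\varepsilon}.\tag{10}$$

All the work present at stage $k$ at time 0, or reaching it during $(0,\tau_k]$, is done by time $\tau_k$. On $\mathcal R(\mathbf y)$, apply (6) to $f_2$ with $a_l=0$. In either chain, the number of initial jobs and the number of these new batches are then each at most $2\max(\tau_k,y_k)$. Every request counted in $Q_k(0)$ has left stage $k$ by time $\tau_k$, so

$$Q_k(0)\le A_k(0,\tau_k]\le4\beta\max(\tau_k,y_k).\tag{11}$$

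### B. From one stage to the next

**Lemma 2. On $\mathcal G(\mathbf y)\cap\mathcal R(\mathbf y)$, if $k\le n$ and $\tau_k\ge y_k$, then**

$$w_k\le\gamma d_k+C\varepsilon\tau_k,\tag{12}$$

$$w_{k+1}\ge w_k+\kappa\gamma d_k-C\varepsilon\tau_k,\tag{13}$$

$$\sup_{0\le t\le\tau_k}Q_k(t)\ge\kappa\gamma d_k-C\varepsilon\tau_k.\tag{14}$$

*Proof.* Put $\delta=\varepsilon\tau_k$. By the counts leading to (11), and since $y_{k+1}\le r_+\tau_k$, every use of (6) below has error $O(\delta)$.

Apply (1) in the second chain. On $\mathcal G(\mathbf y)$, the common input of stage $k$ satisfies

$$A_{k-1}(s,t]=\rho(t-s)+O(\delta),\qquad\tau_{k-1}\le s\le t\le\tau_k.\tag{15}$$

By regularity, so does the work it brings. The stage is empty at time $\tau_k$, hence

$$V_k(t)\le\gamma(\tau_k-t)+O(\delta),\qquad\tau_{k-1}\le t\le\tau_k,\tag{16}$$

with equality up to $O(\delta)$ in the more loaded chain. This proves (12).

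Suppose first that the first chain is the more loaded. Normalize the virtual time of its stage $k$ by $U(\tau_{k-1})=0$. Let $t(v)$ be the inverse of $U$ on $[\tau_{k-1},\tau_k]$, extended by $t(v)=\tau_k$ for $v>U(\tau_k)$. Since $\bar f_1=\bar f_2$, regularity gives $Z_k=V_k+O(\delta)$. Thus, for almost every $v\ge0$,

$$\frac{dt}{dv}=Z_k(t(v))=\gamma(\tau_k-t(v))+O(\delta).$$

Solving this linear equation gives

$$\tau_k-t(v)=d_ke^{-\gamma v}+O(\delta),\qquad\frac{dt}{dv}=\gamma d_ke^{-\gamma v}+O(\delta).\tag{17}$$

Let $s=t(u)$. A request that arrived at time $t_i\in(0,s]$ is present at time $s$ exactly when its largest job exceeds $u-U(t_i)$. This remains true if $s=\tau_k$, as neither condition can then hold. Hence

$$X_k(s)\ge\beta\sum_{0<t_i\le s}F(u-U(t_i))-O(\delta).$$

We split this sum at $\tau_{k-1}$.

- By (3), the terms with $t_i\le\tau_{k-1}$ contribute at least $F(u)\,\beta\sum e^{U(t_i)}=F(u)w_k+O(\delta)$.
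- For the other terms, $t\mapsto F(u-U(t))$ is monotone and bounded by 1. Integration by parts with (15), followed by (17), shows that they contribute
$$\rho\int_{\tau_{k-1}}^sF(u-U(t))\,dt+O(\delta)=\rho\gamma d_k\,(F*e_\gamma)(u)+O(\delta).$$

By (5), $\rho(F*e_\gamma)(u)=e^{-\gamma u}+1+\kappa-F(u)$. Using (17) and then (12), we obtain

$$X_k(s)-\gamma(\tau_k-s)\ge F(u)w_k+(1+\kappa-F(u))\gamma d_k-O(\delta)\ge w_k+\kappa\gamma d_k-O(\delta).\tag{18}$$

This implies (14).

During $(s,\tau_k]$, stage $k+1$ receives the mass $X_k(s)+A_{k-1}(s,\tau_k]$. The corresponding work is $X_k(s)+\rho(\tau_k-s)+O(\delta)$, of which at most $\tau_k-s$ is served by time $\tau_k$. So $w_{k+1}$ is at least the left side of (18), up to $O(\delta)$, which proves (13).

Suppose finally that the second chain is the more loaded. The same computation gives (14) for $Q'_k$. On $\mathcal G(\mathbf y)$ this forces $d_k=O(\delta)$, and then $w_k=O(\delta)$ by (12). For $C$ large enough, the right sides of (13) and (14) are therefore nonpositive. ∎

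### C. Propagation of a burst

**Lemma 3. For $\varepsilon$ small enough, there is $K\ge1$, independent of $n$ and $\mathbf y$, with the following property. On $\mathcal G(\mathbf y)\cap\mathcal R(\mathbf y)$, if $\max(\tau_k,Q_k(0))>Ky_k$ for some $k\le n$, then $\mathcal E_n(r_+^{n-k}y_k)$ occurs.**

*Proof.* Set $\theta_*=\kappa(1-1/r_-)/2$ and $\pi_*=1/(1+\theta_*/2)$. Choose an integer $j_*\ge0$ with $1+\kappa-\kappa\pi_*^{j_*}>r_+$, and put $K_0=r_+^{j_*+1}$ and $K=4\beta K_0$.

By (11), the hypothesis implies $\tau_k>K_0y_k$. Let $i\le k$ be the first index with $\tau_i>K_0y_i$. For $j\ge i$, define

$$\pi_j=\frac{\tau_{j-1}}{\tau_j},\qquad\theta_j=\frac{w_{j+1}}{\gamma\tau_j}.$$

Minimality of $i$ gives $\pi_i\le1/r_-$, so (13) gives $\theta_i\ge\theta_*$ for small $\varepsilon$. If $i<j\le n$ and $\tau_j\ge y_j$, then (12) and (13) become, with a fixed constant $C_0$,

$$\pi_j\le\frac{1+C_0\varepsilon}{1+\theta_{j-1}},\qquad\kappa-\theta_j\le\pi_j(\kappa-\theta_{j-1})+C_0\varepsilon.\tag{19}$$

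We claim that, for small $\varepsilon$ and $i\le j\le n$,

$$\theta_j\ge\theta_*,\qquad\kappa-\theta_j\le\kappa\pi_*^{j-i}+\frac{C_0\varepsilon}{1-\pi_*},\qquad\tau_j\ge r_+^{(j-i-j_*)^+}\tau_i.$$

These bounds hold for $j=i$. Assume them for $j-1$. Then $\tau_j\ge\tau_{j-1}\ge r_+^{j-i}y_i\ge y_j$, so (19) applies. Its first inequality gives $\pi_j\le\pi_*$, and its second then gives the first two bounds.

The third bound is trivial if $j-i\le j_*$. Otherwise, the second bound at $j-1$, the choice of $j_*$ and (19) give $\pi_j\le1/r_+$. This completes the induction.

In particular, $\tau_n\ge r_+^{n-i}y_i\ge r_+^{n-k}y_k\ge y_n$ and $\pi_n\le\max(\pi_*,1/r_-)<1$. By (14), for small $\varepsilon$,

$$\sup_{0\le t\le\tau_n}Q_n(t)\ge\big(\kappa\gamma(1-\pi_n)-C\varepsilon\big)\tau_n>\varepsilon\tau_n,$$

which proves the lemma. ∎

We now fix such an $\varepsilon$ and allow constants to depend on it. The variable $Q_k(0)$ is $\mathcal H$-measurable and independent of $\mathcal G(\mathbf y)$. Lemma 3 and (10) therefore give, for $k\le n$,

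$$\Big[\mathbb P(\mathcal G(\mathbf y))-Ce^{-y_1/C}\Big]\ \mathbb P(Q_k(0)>Ky_k)\le\mathbb P\big(\mathcal E_n(r_+^{n-k}y_k)\big).\tag{20}$$

## V. A lower bound for the delay

### A. Two auxiliary results

We measure the backlog of the first $k$ stages by

$$\ell_k=\sup_{z>0}\ z\,\mathbb P(Q_k(0)>z)\le\mathbb E Q_k(0).$$

This sequence is positive and nondecreasing, and it is finite by Proposition 1.

**Lemma 4. If $\mathbb P(Q_k(0)>z)\le a/z$ for all $z\ge\varepsilon y/2$, then $\mathbb P(\mathcal E_k(y))\le Ca/y+Ce^{-y/C}$. In particular, $\mathbb P(\mathcal E_k(y))\le C\ell_k/y$ for all $y>0$.**

*Proof.* For the first bound we may assume $y\ge1$. Let $t_0=0$ and $t_{j+1}=t_j+\Delta_j$, where $\Delta_j=\frac\varepsilon2\max(t_j,y)$. By (1), the event $\mathcal E_k(y)$ requires $Q_k(t_j)>\Delta_j$ or $A_0(t_j,t_{j+1}]>\Delta_j$ for some $j$.

The first event has probability at most $a/\Delta_j$. Since $\rho<1$, the second has probability at most $e^{-\Delta_j/C}$. The $\Delta_j$ grow geometrically after a bounded number of steps, so summation gives the first bound. The second follows with $a=\ell_k\ge\ell_1>0$. ∎

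The next statement is due to Alon and Feldheim [11, Theorem 2]. We include a short proof along the same lines.

**Lemma 5. For all integers $N,N'\ge1$ there is $p_0>0$ such that, for any i.i.d. sequence $(\xi_i)$ and any measurable $\Phi$ taking at most $N'$ values, the variables $\Phi(\xi_{i-N+1},\dots,\xi_i)$, $0\le i\le N$, are all equal with probability at least $p_0$.**

*Proof.* Give the set $\{i_1<\dots<i_N\}$ the colour $\Phi(\xi_{i_1},\dots,\xi_{i_N})$. By Ramsey's theorem, there is $D=D(N,N')$ such that $\{1,\dots,D\}$ always contains a set of size $2N$ whose $N$-subsets all have the same colour. By exchangeability, any given set of size $2N$ has this property with probability at least $1/\binom D{2N}$. ∎

We apply this lemma to a process that only approximately has the stated form, as is done for finitary colourings in [14].

### B. Exponential growth

**Proposition 2. If $1<r<\Lambda^-$, there is $c>0$ such that $\mathbb E D_n\ge c\,r^n$ for all $n\ge1$.**

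*Proof.* By (2), it is enough to show that $\inf_n\ell_nr^{-n}>0$. Suppose instead that $\ell_nr^{-n}\to0$ along a sequence of values of $n$. All limits below are taken along this sequence.

Let $m=m(n)$ maximize $\ell_kr^{-k}$ over $1\le k\le n$, and put $\ell=\ell_m$. Since $\ell_n\ge\ell\ge\ell_1r^{m-1}$, we have $n-m\to\infty$. Define the admissible sequence

$$b_k=\ell\,r^{k-m}\sigma^{|k-m|}.$$

For $k\le n$, the choice of $m$ gives

$$\ell_k\le\sigma^{-|k-m|}b_k,\qquad \ell_n\,r_+^{k-n}\le\sigma^{-(n-m)-(n-k)}\,b_k.\tag{21}$$

**(a) Large backlogs are negligible.** By Lemma 4 and (21), $\mathbb P(\mathcal G(x\mathbf b)^c)\le C/x$ for all $x>0$. As $b_1\ge\ell_1$, there is a constant $x_0$ such that the bracket in (20) is at least $1/2$ when $\mathbf y=x\mathbf b$ and $x\ge x_0$. Bounding the right side of (20) by Lemma 4 and (21), we get, for $k\le n$,

$$\mathbb P(Q_k(0)>z)\le C\,\sigma^{-(n-m)-(n-k)}\,\frac{b_k}z\qquad\text{for }z\ge Kx_0b_k.\tag{22}$$

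If $m$ took the same value infinitely often, then (22) with $k=1$ would make $Q_1(0)$ almost surely bounded. This is false, since any number of requests with a job larger than 1 may arrive during $(-1,0]$. Hence $m\to\infty$, so that $\ell\to\infty$ and $b_1\ge\ell_1\sigma^{m-1}\to\infty$.

Put $L=2Kx_0/\varepsilon$. Apply Lemma 4 with the bound (22) and sum over $k$. This gives the first limit below. The second follows from the first, by Lemmas 3 and 4, (10) and (21):

$$\mathbb P(\mathcal G(L\mathbf b))\to1,\qquad\max_{k\le n}\mathbb P(\tau_k>KLb_k)\to0.\tag{23}$$

**(b) The backlog is nearly constant with positive probability.** Consider the admissible sequence

$$y_k=\frac{\sigma^{|k-m|}}{2K}\,b_k.$$

Fix an integer $J\ge1$ with $\sigma^J\ge4KL$, so that $y_k\ge2Lb_k$ whenever $|k-m|\ge J$. For large $n$, we have $1\le m-J$ and $m+J\le n$.

Set $H=KLb_{m+J}$. The ratio $H/y_{m-J}$ does not depend on $n$. We can therefore fix an integer $N$, independent of $n$, such that $h=H/N$ satisfies

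$$(8J+2)h\le\varepsilon y_{m-J}/2.$$

Define the vectors

$$\chi_i=\Big(\min\big(\lfloor Q_k(ih)/h\rfloor,N\big)\Big)_{|k-m|\le J},$$

which take at most $(N+1)^{2J+1}$ values. Let $\xi_i$ be the input during $((i-1)h,ih]$, with all its batches, shifted to the origin. The $\xi_i$ are i.i.d.

On $\{\tau_{m+J}\le H\}$, we have $\chi_N=\chi'_N$. Now $\chi'_N$ is a function of $\xi_1,\dots,\xi_N$ and of the independent past of the second chain. By (23) and Fubini's theorem, that past can be frozen so as to give a deterministic function $\Phi$, depending on $n$, with

$$\mathbb P\big(\chi_N\ne\Phi(\xi_1,\dots,\xi_N)\big)\to0.$$

Stationarity and Lemma 5 yield $\mathbb P(\chi_0=\dots=\chi_N)\ge p_0-o(1)$, where $p_0>0$ does not depend on $n$. The same bound holds in the second chain.

**(c) A nearly constant backlog is small.** Consider the intersection of the four events

$$\{\chi'_0=\dots=\chi'_N\},\qquad\mathcal G(L\mathbf b),\qquad\{\tau_{m+J}\le H\},\qquad\{A_0((i-1)h,ih]\le h,\ 1\le i\le N\}.$$

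Since $h\to\infty$ and $\rho<1$, its probability is at least $p_0-o(1)$. We show that it is contained in $\mathcal G(\mathbf y)$.

The condition defining $\mathcal G(\mathbf y)$ follows from $\mathcal G(L\mathbf b)$ if $|k-m|>J$, and also if $|k-m|\le J$ and $t>H$. So let $|k-m|\le J$ and $t\le H$.

Then $Q'_k(t)\le\varepsilon H<Nh$, so the truncation in $\chi'_i$ is inactive. The values $Q'_k(ih)$, $0\le i\le N$, thus differ by less than $h$. Applying (1) between $t$ and its two neighbouring grid points gives

$$|Q'_k(t)-Q'_k(0)|\le2h.$$

Stage $k$ is empty at time $\tau_k\le H$, so $Q'_k(\tau_k)=Q'_{k-1}(\tau_k)$. It follows that $Q'_k(0)\le Q'_{k-1}(0)+4h$ for $m-J<k\le m+J$. Therefore

$$Q'_k(t)\le Q'_{m-J}(0)+(8J+2)h\le\varepsilon Lb_{m-J}+\frac{\varepsilon y_{m-J}}2\le\varepsilon y_k.$$

This proves the inclusion, and so $\mathbb P(\mathcal G(\mathbf y))\ge p_0-o(1)$.

**(d) Contradiction.** Apply (20) to this sequence $\mathbf y$ with $k=m$. Here $Ky_m=\ell/2$ and $y_1\to\infty$, while the right side tends to 0 by Lemma 4 and (21). Hence

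$$\mathbb P(Q_m(0)>\ell/2)\to0.$$

The product $z\,\mathbb P(Q_m(0)>z)$ is thus $o(\ell)$ uniformly for $\ell/2<z\le Kx_0\ell$. By (22), it is also uniformly $o(\ell)$ for larger $z$. For $z\le\ell/2$, it is at most $\ell/2$. Its supremum, which equals $\ell$, is then at most $\ell/2$ for large $n$, a contradiction. ∎

**Corollary 1. Every limit point of $(\mathbb E D_n)^{1/n}$ lies in $[\max(1,\Lambda^-),\Lambda^+]$.**

*Proof.* Combine Propositions 1 and 2 with $\mathbb E D_n\ge\mathbb E D_1>0$. ∎

## VI. Geometric batches and numerical values

As in [1], let $\mathbb P(B=b)=(1-q)q^{b-1}$ with $0<q<1$. The generating function of $B$ gives $F$, and differentiating the identity in (3) gives $\phi$:

$$F(u)=\frac1{q+(1-q)e^u},\qquad\phi(u)=F(u)+\frac{dF}{du}(u)=\frac q{(q+(1-q)e^u)^2}.$$

**Corollary 2. For geometric batches, the following statements hold.**

1. **For fixed $\rho\in(0,1)$, there are $c_1,c_2>0$ such that, for $q$ close to 1, every limit point $\Lambda$ of $(\mathbb E D_n)^{1/n}$ satisfies**
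$$c_1(1-q)^{\frac{1-\rho}{2-\rho}}\le\frac1{1-\rho}-\Lambda\le c_2(1-q)^{\frac{1-\rho}{2-\rho}}.$$
2. **For a fixed mean batch size $\beta\ge5$, $\mathbb E D_n$ grows exponentially at every load sufficiently close to 1.**
3. **If $q\le1-\rho$, then $(\mathbb E D_n)^{1/n}\to1$.**

*Proof.* 1) We have

$$\frac1\gamma-\Psi(u)=\frac{e^{-\gamma u}}\gamma+\big((1-\phi)*e_\gamma\big)(u).$$

Subtracting $e^{-\gamma u}$ only multiplies the first term on the right by $\rho$. The formula for $\phi$ shows that $1-\phi(v)$ lies between $1/2$ and 2 times $\min(1,(1-q)e^v)$. Up to factors depending only on $\rho$, both differences $1/\gamma-\Lambda^\pm$ therefore equal

$$\inf_{u\ge0}\Big[e^{-\gamma u}+\min\big(1,(1-q)e^u\big)\Big],$$

which is of order $(1-q)^{\gamma/(1+\gamma)}$. Corollary 1 gives the claim.

2) As $\rho\uparrow1$, monotone convergence gives

$$\Lambda^-\uparrow\int_0^\infty\phi(u)\,du=\frac1q\log\frac1{1-q}-1.$$

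This expression increases with $q$ and exceeds 1 at $q=4/5$.

3) Here $\phi\le q\le\gamma$, so $\Psi(u)\le1-e^{-\gamma u}$ and $\Lambda^+=1$. ∎

At load $\rho=1/2$, the integral in (4) is elementary. With $x=e^{u/2}$,

$$\Psi(u)=\frac{G(x)-G(1)}x,\qquad G(x)=\frac x{q+(1-q)x^2}+\frac{\arctan\big(x\sqrt{(1-q)/q}\big)}{\sqrt{q(1-q)}}.$$

Maximizing over $x\ge1$ gives the following rounded values.

| Mean batch size | $\Lambda^-$ | $\Lambda^+$ |
|---|---|---|
| 10 | 0.75 | 1.22 |
| 100 | 1.34 | 1.58 |
| 1000 | 1.68 | 1.80 |
| $\to\infty$ | 2 | 2 |

For comparison, the total work of a geometric batch is exponential with mean $\beta$. If each stage serves batches in order of arrival, the chain is a tandem of $M/M/1$ queues and

$$\mathbb E D_n=\frac{n\beta}{1-\rho}.$$

The same formula holds if each stage shares its capacity equally among requests instead of jobs [6].

## VII. Conclusion

We have placed copies of the queue of [1] in series, with independent batches at each stage, and located the growth factor of the mean delay in an explicit interval of length at most 1. For large geometric batches, this factor is close to $1/(1-\rho)$. The choice between sharing among jobs and sharing among requests then separates an exponential delay from a linear one, although every stage is stable in both cases.

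Several points remain open. We have not shown that $(\mathbb E D_n)^{1/n}$ converges, and our bounds do not decide whether growth is exponential when $\Lambda^-\le1<\Lambda^+$. The lower bound concerns the mean delay, not its quantiles. Its constant $c$ is not explicit, so it does not say how long a chain must be for the effect to become visible.

## Appendix: Proof of Lemma 1

Each $f\in\{f_1,f_2,f_3\}$ is nonincreasing in $a$. Its mean $\bar f$ is continuous, and both vanish at $a=\infty$. Choose a grid of $I$ points in $[0,\infty]$, containing 0 and $\infty$, such that each $\bar f$ varies by at most $\varepsilon/2$ between consecutive points.

Rounding all the $a_l$ down to the grid bounds the sum in (6) from above, up to $\varepsilon j/2$. Rounding them up bounds it from below in the same way. Since the $a_l$ are monotone, each rounded sum splits into at most $I$ blocks of consecutive indices with a constant grid value $\alpha$. Each block is an increment of the centred random walk

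$$W_j^{f,\alpha}=\sum_{l\le j}\big(f(\mathbf S_l,\alpha)-\bar f(\alpha)\big).$$

Hence (6) holds as soon as these $3I$ walks satisfy $|W_j^{f,\alpha}|\le\varepsilon\max(j,y)/(4I)$ for all $j$.

The steps of the walks have a finite exponential moment, because $B$ does. By Chernoff's bound, the condition fails for a given walk and a given $j$ with probability at most $2e^{-c\max(j,y)}$, where $c>0$ depends on $\varepsilon$. Summing over $j$ and over the walks proves the claim for batches.

For the Poisson input, apply the same bound to $A_0(0,j]-\rho j$ at integer times, with tolerance $\varepsilon/4$. Monotonicity of $A_0(0,t]$ extends it to all $t$, with tolerance $\varepsilon$, when $y\ge2/\varepsilon$. Smaller values of $y$ are covered by increasing $C_\varepsilon$. ∎
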